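\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{kor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{bsp}[theo]{Example}

\newcommand{\T}{\mathsf{t}}
\newcommand{\F}{\mathsf{f}}
\newcommand{\U}{\mathsf{u}}
\newcommand{\gc}{\mathsf{c}}
\newcommand{\ga}{\mathsf{a}}
\newcommand{\C}{\mathcal{C}}

\title{Exactly seven robust logic programming semantics\\
are defined by local level mapping conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitzler and Wendt proposed to describe the semantics of a logic program as
its greatest three-valued model that admits a level mapping satisfying a
given condition. We ask which semantics can be described in this way. We
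allow every condition on a true or false atom that depends only on the
clauses for that atom, the truth values occurring in them, and the order of
the levels occurring in them. We call a semantics robust if it is invariant
under evaluating facts and atoms without clauses, and under introducing
auxiliary atoms. For countable propositional normal programs, and also for
finite ones, exactly seven robust semantics are definable. They form two
chains above the Fitting semantics, ending in the well-founded and the
maximally circular well-founded semantics, and all are cumulative and
rational. If the condition may not consult higher levels and $p\gets p$ may
not make $p$ true, then precisely the semantics of the three conditions (F),
(WS) and (WF) of Hitzler and Wendt remain. We also show that, contrary to
their theorem, neither (WS) nor any other such condition defines the partial
weakly perfect model, and we identify the model that (WS) does define.
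\end{abstract}

\tableofcontents

\section{Introduction}

The three-valued semantics of normal logic programs were introduced by quite
different means. The Fitting semantics \cite{Fit85} iterates an operator in
Kleene's logic, the well-founded semantics \cite{GRS91} uses unfounded sets,
and the weakly perfect model semantics \cite{PP90} repeatedly decomposes a
dependency graph. Hitzler and Wendt \cite{HW05} proposed one format for all
three. The true and the false atoms receive ordinals, called levels. A
condition says how the level of an atom must compare with the levels in its
clauses, and the meaning of a program is the greatest model whose atoms can
be given such levels. Their conditions for the three semantics are called
(F), (WF) and (WS). Hitzler \cite{Hit05} later found a fourth condition,
(CW), which yields the maximally circular well-founded semantics.

This work leads from a known semantics to a condition, or examines a few
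conditions chosen by hand. Yet the format is also offered in \cite{HW05} as
a source of new semantics, and a general theory of what it produces is left
there for future work. This suggests a question which does not seem to have
been studied: \emph{which semantics does the format define?}

We answer it for a very wide notion of condition. A condition may inspect all
clauses for an atom at once. It may count literals, compare body atoms with
one another, and refer to higher as well as lower levels. It need not be
monotonic or computable. Such conditions define continuum many semantics,
some of which react to the mere length of a clause body. We therefore ask
that the semantics be \emph{robust}: evaluating facts and atoms without
clauses must not affect it, and neither must giving a name to a conjunction
of literals or to a disjunction of bodies.

Our main result, Theorem~\ref{theo:main}, is that exactly seven robust
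semantics are definable. In the following diagram, arrows denote inclusion of
the models of every program.
\[
\begin{array}{ccccccc}
&& S_{\F,1}\ \text{(WS)} &\to& S_{\F,2} &\to& S_{\F,3}\ \text{(WF)}\\
&\nearrow\\
S_0\ \text{(F)}\\
&\searrow\\
&& S_{\T,1} &\to& S_{\T,2} &\to& S_{\T,3}\ \text{(CW)}
\end{array}
\]
The first index is the truth value given to a positive loop. The second says
what must be known about the other literals on which the loop depends: they
must be harmless at a lower level (1), or harmless in the final model (2), or
nothing need be known (3). We have not found $S_{\F,2}$, $S_{\T,1}$ or
$S_{\T,2}$ in the literature.

The theorem explains the choice of conditions in \cite{HW05}. Among robust
semantics whose condition does not consult higher levels and which do not
make $p$ true in $p\gets p$, those of (F), (WS) and (WF) are the only ones.
This is unexpected in the case of (WS), because that condition turns out not
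to characterize the weakly perfect model. The theorem also bears on a
question raised in \cite{HW05}, namely whether strict and non-strict descent
of levels correspond to properties of nonmonotonic inference. For
cumulativity and rationality of robust semantics they do not: all seven have
both properties.

The main tool is locality. Since a condition sees only the clauses for one
atom, a configuration that it accepts in one program can be transplanted into
another. Robustness allows us to break programs into gates and to rewire
them, and the existence of a greatest model limits which gates can be
accepted together.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:cond} defines
conditions and robustness. The seven semantics are constructed in
Section~\ref{sec:seven}, and Section~\ref{sec:class} proves that there are no
others. Section~\ref{sec:wp} treats the weakly perfect model. Related work
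and open questions follow in Sections~\ref{sec:related} and~\ref{sec:conc}.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{program} $P$ consists of a countable set $B_P$ of atoms and a set of
clauses $A\gets L_1,\dots,L_n$ over $B_P$. A body is a finite set of
literals. Ground instantiations of first-order normal programs are programs
in this sense. A \emph{fact} is a clause with empty body, or the head of such
a clause. The \emph{definition} of an atom $A$ is the disjunction of the
bodies of the clauses with head $A$.

An \emph{interpretation} $I$ is a consistent set of literals. We also read it
as a map $B_P\to\{\T,\F,\U\}$, and call $A$ \emph{defined} if $I(A)\neq\U$.
Bodies and definitions are evaluated in Kleene's strong three-valued logic,
so a value $\T$ or $\F$ persists when $I$ grows. Fitting's operator $\Phi_P$
gives every atom the value of its definition. As in \cite{HW05}, $I$ is a
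\emph{model} if every atom with a true definition is true and every false
atom has a false definition.

A \emph{level mapping} for $I$ is a map $l$ from the defined atoms to a
countable ordinal, extended by $l(\lnot A)=l(A)$. Any countable well-ordered
set can take the place of the ordinal, and pairs of levels are always ordered
lexicographically. We write $I_{<\lambda}$ and $I_{\le\lambda}$ for the sets
of literals in $I$ of level less than $\lambda$ and at most $\lambda$.

For an interpretation $K$, the program $P/K$ has the atoms undefined in $K$.
Its clauses are those clauses for these atoms whose bodies are not false in
$K$, with the literals true in $K$ deleted. A \emph{semantics} $S$ assigns an
interpretation $S(P)$ to every program $P$.

We recall the conditions of \cite{HW05,Hit05}. In (F), (WS) and (WF), a true
atom $A$ must have a body all of whose literals are true and of level less
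than $l(A)$. For a false atom $A$, each body must contain a false literal of
level less than $l(A)$, or else satisfy the following.
\begin{description}
\item[(F)] There is no alternative.
\item[(WS)] The body contains a false atom, its positive literals all have
levels at most $l(A)$, and its negative literals all have levels less than
$l(A)$. In particular all its literals are defined.
\item[(WF)] The body contains a false atom of level $l(A)$.
\end{description}
Here and below, a body \emph{contains an atom} if that atom is one of its
positive literals. Condition (CW) treats false atoms as (F) does, and asks
for a true atom $A$ to have a true body whose positive literals have levels
at most $l(A)$ and whose negative literals have levels less than $l(A)$. The
greatest models admitting a level mapping with (F), (WF) and (CW) are the
Fitting model, the well-founded model \cite[Theorems 4.2 and 5.2]{HW05}, and
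the maximally circular well-founded model \cite[Theorem 7]{Hit05}. We use
these results only to name three of our semantics.

\section{Level Mapping Conditions}\label{sec:cond}

All four conditions are checked one atom at a time, and they use levels only
through comparisons. We take this as the general definition.

\begin{defn}
A \emph{view} consists of an atom $A$, called its \emph{head}, a countable
set of clauses with head $A$, a truth value for each atom involved, and a
well-founded total preorder on the defined atoms among them. The head must be
defined, and if it is false then its definition must be false. Views which
differ by a renaming of atoms are identified. A defined atom of a view is
\emph{lower}, \emph{equal} or \emph{higher} according to how it compares with
the head.
\end{defn}

Given a model $I$ of $P$ and a level mapping $l$, every defined atom $A$ has
a view, made of all its clauses, the values in $I$, and the preorder induced
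by $l$.

\begin{defn}\label{def:cond}
A \emph{(local) level mapping condition} is a set $\C$ of views. A
\emph{$\C$-witness} for $P$ is a pair $(I,l)$ such that every defined atom
has its view in $\C$ and no undefined atom has a true definition.
Equivalently, $I$ is a model and all views belong to $\C$. We say that $\C$
\emph{defines} $S$ if, for every $P$, the interpretation $S(P)$ is the
greatest $I$ for which there is a $\C$-witness $(I,l)$. The condition is
\emph{causal} if making all higher atoms of a view in $\C$ undefined always
gives a view in $\C$.
\end{defn}

The conditions (F), (WS), (WF) and (CW) are causal.

A set $X\subseteq B_Q$ is \emph{auxiliary} in a program $Q$ if no atom of $X$
occurs negated or in the body of a clause with head in $X$, and if each
$x\in X$ either has exactly one clause or occurs in bodies only as the entire
body. The program $Q[X]$ on $B_Q\setminus X$ is obtained by substitution. An
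atom $x\in X$ with one clause is replaced everywhere by its body. For any
other $x\in X$, a clause $A\gets x$ is replaced by the clauses $A\gets\beta$,
where $\beta$ ranges over the bodies of $x$. The clauses with heads in $X$
are dropped.

\begin{defn}
A semantics $S$ is \emph{robust} if it satisfies the following two laws.
\begin{description}
\item[(Ev)] If $K\subseteq\Phi_P(\emptyset)$, then $S(P)=K\cup S(P/K)$.
\item[(Aux)] If $X$ is auxiliary in $Q$, then $S(Q[X])$ is the restriction of
$S(Q)$ to $B_Q\setminus X$.
\end{description}
\end{defn}

The set $\Phi_P(\emptyset)$ consists of the facts and the negations of the
atoms without clauses. So (Ev) is a simultaneous form of the success, failure
and reduction transformations of \cite{BDFZ01}. Law (Aux) says that the
familiar introduction of names for subformulas \cite{Tse68} is harmless. It
permits unfolding only where the rest of a body does not have to be copied.

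\section{Seven Semantics}\label{sec:seven}

We treat all seven conditions together. Fix a value $\tau\in\{\T,\F\}$, let
$\sigma$ be the opposite value, and fix $k\in\{0,1,2,3\}$. Given $I$, $l$ and
an ordinal $\lambda$, the \emph{grade} of a literal $L$ at $\lambda$ is
\begin{itemize}
\item the truth value of $L$, if $L$ is defined and $l(L)<\lambda$;
\item $\gc$ (circular), if $k\ge1$ and $L$ is an atom of value $\tau$ and
level $\lambda$;
\item $\ga$ (ahead), if $k=2$ and $L$ has value $\sigma$ and
$l(L)\ge\lambda$;
\item $\U$, in all other cases.
\end{itemize}
Call $\F$ the \emph{dominant} value of $\wedge$ and $\T$ the dominant value
of $\vee$. The other value is \emph{neutral}. Let $\otimes$ be the connective
with dominant value $\tau$, and let $\oplus$ be the other connective. We
extend both to grades. Each returns the first grade in the following list
which occurs among its arguments, or the last grade if there are no
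arguments.
\[
\oplus:\ \sigma,\ga,\U,\gc,\tau\qquad\quad
\otimes\text{ for }k\le2:\ \tau,\U,\gc,\ga,\sigma\qquad\quad
\otimes\text{ for }k=3:\ \tau,\gc,\U,\sigma
\]
Both operations are associative, commutative and idempotent. Let
$g_A(\lambda)$ be the result of evaluating the definition of $A$ on the
grades at $\lambda$.

\begin{defn}
A defined atom $A$ \emph{satisfies $(\tau,k)$} if $g_A(l(A))=I(A)$, or if
$I(A)=\tau$ and $g_A(l(A))=\gc$.
\end{defn}

This depends only on the view of $A$. For $k=0$ it is (F), whatever $\tau$
is. For $k\geq1$ it reads as follows.

In $(\F,k)$, true atoms are treated as in (F). Each body of a false atom must
contain a lower false literal or an equal false atom. If it has no lower
false literal, then its literals other than equal false atoms must be true
and lower for $k=1$, must be true for $k=2$, and are unrestricted for $k=3$.

In $(\T,k)$, false atoms are treated as in (F). A true atom must be justified
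as in (F) or have a \emph{circular} body, one consisting of lower true
literals and equal true atoms. If it is not justified as in (F), then each of
its non-circular bodies must contain a lower false literal for $k=1$, must be
false for $k=2$, and is unrestricted for $k=3$.

Thus $(\F,3)$ is (WF) and $(\T,3)$ is (CW). Condition $(\F,1)$ implies (WS).
Conversely, a level mapping satisfying (WS) satisfies $(\F,1)$ once we split
every level, putting its true atoms before its false ones. So $(\F,1)$ and
(WS) admit the same models.

Order the grades by $\U\sqsubseteq\gc\sqsubseteq\tau$ and
$\U\sqsubseteq\ga\sqsubseteq\sigma$.

\begin{lemma}\label{lem:grades}
\begin{enumerate}
\item[(a)] The operations $\oplus$ and $\otimes$ are monotonic for
$\sqsubseteq$.
\item[(b)] For $v\in\{\T,\F\}$, we have $g_A(\lambda)=v$ if and only if the
definition of $A$ has value $v$ in $I_{<\lambda}$.
\item[(c)] If $g_A(\lambda)=\gc$, then the definition of $A$ has value $\tau$
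in $I_{\le\lambda}$.
\item[(d)] For $k=2$, we have $g_A(\lambda)\in\{\ga,\sigma\}$ if and only if
the definition of $A$ has value $\sigma$ in $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be $\{\sigma\}$ or $\{\ga,\sigma\}$. The result of $\oplus$ lies in
$H$ exactly when some argument does, and the result of $\otimes$ lies in $H$
exactly when all arguments do. Now let $H$ be $\{\tau\}$ or $\{\gc,\tau\}$.
The result of $\oplus$ lies in $H$ exactly when all arguments do. The result
of $\otimes$ is $\tau$ exactly when some argument is. It lies in
$\{\gc,\tau\}$ exactly when some argument is $\tau$, or some argument is in
$\{\gc,\tau\}$ and, in case $k\le2$, none is $\U$. All these criteria persist
when arguments increase, which gives (a). Comparing them with Kleene's truth
tables gives (b), (c) and (d).
\end{proof}

\begin{theo}\label{theo:seven}
Each condition $(\tau,k)$ defines a robust semantics $S_{\tau,k}$, and
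$S_{\tau,k}(P)$ is a fixed point of $\Phi_P$ for every $P$.
\end{theo}

\begin{proof}
Call $(I,l)$ a \emph{derivation} if $I$ is an interpretation, not necessarily
a model, and all defined atoms satisfy $(\tau,k)$. By Lemma~\ref{lem:grades},
the definition of a defined atom $A$ then has value $I(A)$ in
$I_{\le l(A)}$. If $I(A)=\sigma$, it has this value already in $I_{<l(A)}$.

(1) \emph{Two derivations $(I,l)$ and $(J,m)$ never give an atom opposite
values.} Otherwise let $\lambda$ be the least $l$-level of such an atom, and
let $D$ be the set of such atoms with $l$-level $\lambda$. Then
$I_{<\lambda}\cup J$ is consistent, so no $A\in D$ has $I(A)=\sigma$. Choose
$A\in D$ with $\mu=m(A)$ least. Its definition has value $\tau$ in
$I_{\le\lambda}$ and value $\sigma$ in $J_{<\mu}$. But the union of these two
sets is consistent, a contradiction.

(2) \emph{There is a greatest model.} Given a sequence of derivations
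$(I_n,l_n)$, define their \emph{concatenation} on $\bigcup_nI_n$ by giving
$A$ the level $(n,l_n(A))$, where $n$ is least with $A$ defined in $I_n$. The
grade of a literal at the new level of $A$ is at least its grade in
$(I_n,l_n)$ at $l_n(A)$. By Lemma~\ref{lem:grades}(a), the concatenation is a
derivation. There are only countably many literals, so there is a greatest
interpretation $M$ having a derivation. If an atom undefined in $M$ had a
true or false definition, we could add it at a new top level without lowering
any grade. Hence $M=\Phi_P(M)$. In particular $M$ is a model, and we put
$S_{\tau,k}(P)=M$.

(3) \emph{Law} (Ev) \emph{holds.} The set $K$, on a single level, is a
derivation. By concatenation, $M$ has a derivation in which $K$ lies below
everything else. Whenever $K$ lies below everything else, $g_A(l(A))$ is the
same in $P$ and in $P/K$ for each defined atom $A$ outside $K$. This is
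because $\T$ is neutral for $\wedge$, while $\F$ is absorbing for $\wedge$
and neutral for $\vee$. So we can pass between derivations for $P$ and for
$P/K$ by removing or prefixing $K$.

(4) \emph{Law} (Aux) \emph{holds.} Let $P=Q[X]$. For $A\in B_P$, the value
$g_A(\lambda)$ in $P$ is obtained by evaluating the definition of $A$ in $Q$
with $g_x(\lambda)$ in place of the grade of each $x\in X$. This follows from
associativity, commutativity and idempotence.

In a derivation for $Q$, the grade of $x\in X$ at any $\lambda$ is at most
$g_x(\lambda)$. Indeed, this follows from Lemma~\ref{lem:grades}(b) if the
grade is $\T$ or $\F$, from the condition at $x$ if it is $\gc$, and from
Lemma~\ref{lem:grades}(d) if it is $\ga$. So the restriction to $B_P$ is a
derivation for $P$.

Conversely, let $(I,l)$ be a derivation for $P$. After spreading the levels,
we may assume that each level in use is a successor whose predecessor is not
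in use. Give $x\in X$ the value of its definition in $I$, and suppose that
this is not $\U$. If $g_x(\lambda)=\gc$ for a level $\lambda$ in use, put
$l(x)=\lambda$. There is at most one such $\lambda$, since $g_x$ equals
$\tau$ above it. Otherwise let $l(x)$ be the least $\mu$ such that the
definition of $x$ is true or false in $I_{<\mu}$. In both cases $x$ satisfies
$(\tau,k)$. At every original level $\lambda$, the grade of $x$ is at least
$g_x(\lambda)$. To see this, note that $g_x(\lambda)\in\{\T,\F\}$ implies
$l(x)<\lambda$, in the second case because the predecessor of $\lambda$ is
not in use; that $g_x(\lambda)=\gc$ implies $l(x)=\lambda$; and that
$g_x(\lambda)=\ga$ implies that $x$ has value $\sigma$. We have thus extended
$(I,l)$ to a derivation for $Q$.
\end{proof}

Write $S_0$ for $S_{\T,0}=S_{\F,0}$. The explicit forms of the conditions
show that $S_{\tau,k}(P)\subseteq S_{\tau,k+1}(P)$ for $k\le2$.

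\begin{bsp}\label{bsp:distinct}
The seven semantics are distinct. In the following table, $S_{\tau,k}$ gives
$p$ the value $\tau$ if $k$ is at least the number in the first column, and
leaves $p$ undefined otherwise.
\[
\begin{array}{c|l|l}
 & \tau=\F & \tau=\T\\ \hline
1 & p\gets p & p\gets p\\
2 & p\gets p,\lnot p & p\gets p;\quad p\gets\lnot p\\
3 & p\gets p,q;\quad q\gets\lnot q & p\gets p;\quad p\gets q;\quad q\gets\lnot q
\end{array}
\]
In $p\gets p,\lnot p$, for instance, the semantics $S_{\F,2}$ may falsify the
loop on $p$ because the other literal $\lnot p$ then turns out to be true.
\end{bsp}

\section{Classification}\label{sec:class}

\begin{theo}\label{theo:main}
The robust semantics which are defined by a level mapping condition are
exactly $S_0$ and the six semantics $S_{\tau,k}$ with $\tau\in\{\T,\F\}$ and
$k\in\{1,2,3\}$. The same holds if only finite programs are considered
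throughout.
\end{theo}

One direction is Theorem~\ref{theo:seven}. For the other, fix a robust
semantics $S$ and a condition $\C$ defining it. We first show that $\C$ must
respect truth tables and the direction of levels. We then read off $\tau$ and
$k$ from $\C$, and prove two inclusions between $S$ and $S_{\tau,k}$.

An atom $x$ is a \emph{gate} with set of \emph{inputs} $Y\not\ni x$ if its
clauses have one of three forms. A \emph{conjunction} $x=\bigwedge Y$ has the
single clause with body $Y$. A \emph{disjunction} $x=\bigvee Y$ has the
clauses $x\gets y$ for $y\in Y$. A \emph{negation} $x=\lnot y$ has the single
clause $x\gets\lnot y$. We write $\circ$ for either of $\wedge,\vee$. A gate
without inputs is a \emph{constant}, and a conjunction or disjunction with
one input is a \emph{copy}. We use the same names for the views of gates. A
copy view is \emph{strict} if its input is lower, and a \emph{tie} if its
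input is equal.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every isomorphism of programs preserves $S$.
\item[(b)] $\C$ contains the views of the true and the false constant.
\item[(c)] In every gate view in $\C$, the head has the value of its
definition.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because views do not depend on names. For (b), apply (Ev) to
the two programs consisting of one constant.

For (c), turn the view into a program. Make each defined input a constant of
its value. Give each undefined input $y$ either no clause or the clause
$y\gets\lnot y^*$, where $y^*$ is a new undefined atom without clauses. For
every such choice the view gives a witness, so $S$ gives the head its value
in the view. By (Ev), $S$ makes $y$ false in the first case and true in the
second, and evaluates the gate classically. The gate thus has the same value
under all ways of filling in its undefined inputs. For a gate, this is its
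value in Kleene's logic.
\end{proof}

\begin{lemma}\label{lem:direction}
No copy or negation view in $\C$ has a higher input. Moreover, if
$r=\lnot x$ and $z=\lnot r$ are gates and $z$ is defined in a witness, then
$l(x)<l(z)$.
\end{lemma}

\begin{proof}
A \emph{ring} is a program on atoms $x_0,\dots,x_{n-1}$ in which each $x_i$
is a copy or the negation of $x_{i-1}$, with indices modulo $n$, and in which
there are at least two negations. We claim that $S$ is not total on any ring.
If $x_i$ is a copy, then $\{x_{i-1}\}$ is auxiliary and substituting it gives
a shorter ring. So by (Aux) we may assume that all gates are negations. By
rotational symmetry, $S$ gives all atoms the same value, which is $\U$ by
Lemma~\ref{lem:basic}(c).

By (Ev), $\C$ contains negation views with a true head and with a false head.
By inserting such views, we can join any two copy or negation views from $\C$
into a ring with matching truth values. The comparisons demanded around a
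ring can be realized by levels if they are all equalities, or if they include
both a lower and a higher input. This would give a total witness. We conclude
two things. First, lower and higher inputs do not both occur among the copy
and negation views in $\C$. Second, for one of the two head values, $\C$ has
no negation view with an equal input.

Now consider the program with clauses $p_0\gets$ and $p_{n+1}\gets\lnot p_n$
for $n\in\mathbb N$. By (Ev), $S$ is total on it. If lower inputs did not
occur, a witness would have $l(p_0)>l(p_2)>l(p_4)>\cdots$, which is
impossible. So lower inputs occur and higher ones do not. The last assertion
follows because the views of $r$ and $z$ have opposite head values.
\end{proof}

We next describe two ways of enlarging $\C$ without changing $S$. A view is
obtained from $\C$ by \emph{deletion} if it arises from a conjunction or
disjunction view in $\C$ by removing some inputs which are undefined or
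neutral. A view $V$ with head $A$ is obtained from $\C$ by \emph{composition}
if there are a set $X$ of new atoms and clauses for $X\cup\{A\}$ with the
following properties.
\begin{enumerate}
\item[(i)] The set $X$ is auxiliary for these clauses, and substituting it
gives the clauses of $V$.
\item[(ii)] The values and the well-founded preorder of $V$ extend to $X$ so
that $A$ and the defined atoms of $X$ have views in $\C$, and no undefined
atom of $X$ has a true definition.
\end{enumerate}

\begin{lemma}\label{lem:add}
Let $\C'$ consist of $\C$ and all views obtained from $\C$ by deletion, or of
$\C$ and all views obtained by composition. Then $\C'$ defines $S$.
\end{lemma}

\begin{proof}
Every $\C$-witness is a $\C'$-witness. So it suffices to show that
$I\subseteq S(P)$ for each $\C'$-witness $(I,l)$ for $P$.

Form a program $Q$ by changing the clauses of every defined atom $A$ whose
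view is not in $\C$, using new atoms private to $A$. For composition, use the
clauses in (i). For deletion, restore the deleted inputs as new atoms. A
defined one becomes a constant of its value. An undefined one gets no clause
in a disjunction, and the clause $y\gets\lnot y^*$ as in
Lemma~\ref{lem:basic} in a conjunction. By one use of (Aux) or two uses of
(Ev), $S(Q)$ restricts to $S(P)$.

For each such $A$, the new atoms come with values and with a well-founded
preorder extending that of the view of $A$. We merge these preorders as
follows. Replace each old level $\lambda$ by $(\lambda,\omega_1)$. A new atom
$z$ which is tied with an old atom of the view receives the level of that
atom. Any other defined new atom $z$ receives $(\alpha,\rho)$. Here $\rho$ is
the rank of $z$ in the extended preorder, and $\alpha$ is the least $l$-level
of an old atom of the view above $z$, or a fixed ordinal above all $l$-levels
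if there is no such atom. The levels used form a countable well-ordered set,
and all the given preorders are respected. We obtain a $\C$-witness for $Q$
extending $I$. Hence $I\subseteq S(Q)$, and so $I\subseteq S(P)$.
\end{proof}

We say that we \emph{may add} a set of views if it is contained in some
condition $\C'\supseteq\C$ which defines $S$. In that case we pass to $\C'$
without changing notation. This will be done only finitely often. Our lemmas
hold for every condition defining $S$, so they remain available after each
step. Placing new atoms \emph{just below} the head of a view means placing
them below the head and above all lower atoms of the view.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(a)] We may add the strict copy views of both values.
\item[(b)] \emph{(Lowering.)} We may add every view that arises from a
conjunction or disjunction view in $\C$ by a change of preorder under which
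lower inputs stay lower and equal inputs become lower or stay equal.
\item[(c)] In every conjunction or disjunction view in $\C$, the inputs which
are not higher suffice to give the definition the value of the head.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a value $v$, let $\circ$ have neutral value $v$. Consider a
constant $y$ of value $v$ and the gates $r=\lnot y$, $z=\lnot r$ and
$x=y\circ z$. By (Ev), $S$ is total on this program, and we take a witness
for it. Deleting $y$ from the view of $x$ leaves a copy view, so
$l(y)<l(z)\le l(x)$ by Lemma~\ref{lem:direction}. Deleting $z$ instead leaves
a strict copy view of value $v$.

(b) Let $V'$ arise from $V\in\C$ in this way. Keep the inputs of $V'$ which
are undefined, or equal in both views. Route every other input $y$ through a
new copy $w_y$. Place $w_y$ just below the head, at the level of the head, or
above all atoms of $V'$, according as $y$ is lower, equal or higher in $V$.
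Order the $w_y$ among themselves as in $V$. Then all these copies are strict
and the head has view $V$. By (a), $V'$ is obtained by composition.

(c) If the head is neutral, then so are all inputs. Deleting all inputs but
one leaves a copy view, so that input is not higher. Now let the head be
dominant, and suppose that all dominant inputs are higher. Delete the other
inputs. Make the remaining ones strict copies of a single atom $y$, placed
between them and the head. This composition gives a copy view with a higher
input, contradicting Lemma~\ref{lem:direction}.
\end{proof}

Call a conjunction or disjunction view \emph{uniform} if it has at least one
input and all inputs have the value of the head.

\begin{lemma}\label{lem:strict}
We may add the following views.
\begin{enumerate}
\item[(a)] The two negation views with a lower input and a head of the
opposite value.
\item[(b)] All uniform views whose inputs are lower.
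\item[(c)] All views $x=y\circ z$ in which $x$ and $y$ are dominant and $y$
is lower, whatever the value and level of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each head value, $\C$ has a negation view whose input is lower or
equal. If it is equal, compose with a strict copy of the head.

(b) Given the connective, the value and the number of inputs, make all inputs
constants of that value. By (Ev), $S$ gives the gate the same value. So $\C$
contains a uniform view of this kind, and we apply lowering.

(c) Let $y$ be a dominant constant. By (Ev), $S$ makes $x=y\circ z$ dominant
however $z$ is defined. First let $r_1=\lnot x$, $r_2=\lnot r_1$ and
$r_3=\lnot r_2$, and let $z$ be $r_2$ or $r_3$. These two choices give $z$
both truth values, by (Ev), and $z$ is higher by
Lemma~\ref{lem:direction}. Next let $z$ lie on a cycle of three negations.
Then $z$ is undefined by Lemma~\ref{lem:basic}(c). Lowering the three
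resulting views of $x$ gives all the required views.
\end{proof}

We now read off the parameters. If $\C$ contains a tie of value $v$, then the
program $p\gets q$, $q\gets p$ has a witness giving both atoms the value $v$.
Since there is a greatest model, this happens for at most one $v$. If it
happens for none, put $k=0$ and $\tau=\F$. Otherwise let $\tau$ be this
value. Call a view in $\C$ \emph{critical} if it is the view of an
$\otimes$-gate with head value $\tau$ which has no lower input of value
$\tau$. By Lemma~\ref{lem:lower}(c), it has an equal input of value $\tau$.
Put
\begin{itemize}
\item $k=3$ if some critical view has an undefined input or a higher input of
value $\tau$;
\item $k=2$ if this is not so, but some critical view has a higher input of
value $\sigma$;
\item $k=1$ otherwise.
\end{itemize}
A \emph{gate program} is a program all of whose atoms are gates.

\begin{lemma}\label{lem:upper}
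$S(P)\subseteq S_{\tau,k}(P)$ for every gate program $P$.
\end{lemma}

\begin{proof}
For each $A\in B_P$ take a new atom $A'$, transfer the clauses of $A$ to
$A'$, and add $A\gets A'$. Bodies are left unchanged. The new atoms are
auxiliary in the resulting program $Q$, and substituting them gives $P$. Take
a $\C$-witness $(S(Q),m)$. By (Aux), $S(Q)$ restricts to $I=S(P)$. If $A$ is
defined, then $A'$ has the same value and $m(A')\le m(A)$. Put
\[
l(A)=(m(A'),0)\ \text{ if }I(A)=\tau,\qquad
l(A)=(m(A'),1)\ \text{ if }I(A)=\sigma.
\]
Fix a defined atom $A$, and let $V$ be the view of $A'$ in the witness. Let
$y$ be an input which is lower or equal in $V$, so that
$m(y')\le m(y)\le m(A')$. If one of these inequalities is strict, then
$l(y)<l(A)$. Otherwise the view of $y$ is a tie, so $k\ge1$ and $I(y)=\tau$.
In all cases we have
\begin{equation}\label{eq:dich}
l(y)<l(A),\qquad\text{or}\qquad
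k\ge1,\quad l(y)=l(A),\quad I(y)=I(A)=\tau.
\end{equation}
We show that $A$ satisfies $(\tau,k)$ with respect to $I$ and $l$.

(Case i) Suppose that $A$ is a negation, or $k=0$, or $I(A)=\sigma$. Then the
second alternative in \eqref{eq:dich} cannot occur. By
Lemmas~\ref{lem:direction} and~\ref{lem:lower}(c), the definition of $A$ has
value $I(A)$ in $I_{<l(A)}$.

(Case ii) Suppose that $k\ge1$, $I(A)=\tau$, and $A$ is an $\oplus$-gate.
Then all inputs have value $\tau$ and none is higher in $V$. By
\eqref{eq:dich}, they all have grade $\tau$ or $\gc$ at $l(A)$, as required.

(Case iii) Suppose that $k\ge1$, $I(A)=\tau$, and $A$ is an $\otimes$-gate.
By Lemma~\ref{lem:lower}(c) and \eqref{eq:dich}, some input has grade $\tau$
or $\gc$. This suffices if $k=3$ or if some input has grade $\tau$. Otherwise
$V$ is critical and $k\le2$. Then $V$ has no undefined input and no higher
input of value $\tau$, and it has a higher input of value $\sigma$ only if
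$k=2$. Hence no input has grade $\U$, and $g_A(l(A))=\gc$.

Thus $(I,l)$ is a derivation, and $I\subseteq S_{\tau,k}(P)$.
\end{proof}

For the converse inclusion we keep $\tau$ and $k$ fixed while enlarging $\C$.

\begin{lemma}\label{lem:complete}
We may add all gate views which satisfy $(\tau,k)$. Consequently
$S_{\tau,k}(P)\subseteq S(P)$ for every gate program $P$.
\end{lemma}

\begin{proof}
First add the views of Lemmas~\ref{lem:lower}(a) and~\ref{lem:strict}. Steps
(1) and (2) are needed only for $k\ge1$.

(1) \emph{We may add all uniform views of value $\tau$ without higher
inputs.} Consider a gate $x$ of the required kind with input set $Y$, and
make each $y\in Y$ a copy of $x$. Substituting $Y$ gives $x\gets x$. The same
program arises from $p\gets q$, $q\gets p$ by substituting $q$. So $S$ gives
$x$ the value $\tau$. By Lemma~\ref{lem:basic}(c) some $y\in Y$ has value
$\tau$, and by symmetry all do. In a witness, $l(y)\ge l(x)$ for all
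$y\in Y$. Lowering the view of $x$ gives the claim.

(2) Call a view $x=y\otimes z$ a \emph{link} if $x$ and $y$ have value $\tau$
and $y$ is equal. \emph{We may add the links in which $z$ is lower and has
value $\sigma$ if $k=1$, the links in which $z$ has value $\sigma$ if $k=2$,
and all links if $k=3$.}

For $k=1$, let $y$ be a copy of $x$ and let $z$ be a constant of value
$\sigma$. Evaluating $z$ leaves $x\gets y$, $y\gets x$, so $S$ gives $x$ and
$y$ the value $\tau$. In a witness we have $l(y)\ge l(x)$, and we apply
lowering.

For $k=2$, take a critical view with a higher input $z$ of value $\sigma$.
All its inputs of value $\tau$ are equal. Delete the inputs of value $\sigma$
other than $z$, and make the inputs of value $\tau$ ties of one atom $y$.
This composition gives a link with $z$ higher, and lowering gives the rest.

For $k=3$ we distinguish two cases.

(Case i) Some critical view has a higher input of value $\tau$. Delete its
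inputs of values $\sigma$ and $\U$. What remains has at least one equal and
at least one higher input. Now let any link $x=y\otimes z$ be given. Make the
equal inputs ties of $y$. Make each higher input a gate $y\otimes z$, placed
above $x$, $y$ and $z$, and order these gates as in the critical view. Their
views are those of Lemma~\ref{lem:strict}(c). Substitution gives
$x=y\otimes z$, so the link is obtained by composition.

(Case ii) Otherwise some critical view has an undefined input, and all its
inputs of value $\tau$ are equal. Deleting inputs and merging ties as for
$k=2$, we add the link with $z$ undefined. Consider the program
\[
x_i=y_i\otimes z_i,\qquad y_i\gets x_i,\qquad r_i=\lnot x_{3-i},\qquad
z_i=\lnot r_i\qquad(i=1,2).
\]
It has the following witness. The atoms $x_1,y_1$ have value $\tau$ and level
$0$. The atom $r_2$ has value $\sigma$ and level $1$. The atoms
$z_2,x_2,y_2$ have value $\tau$ and levels $2,3,4$. The atom $r_1$ is true at
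level $4$ if $\sigma=\T$, and undefined if $\sigma=\F$. Finally $z_1$ is
undefined. No undefined atom has a true definition, and every view is the
link just added, a tie, a strict copy, or a view from
Lemma~\ref{lem:strict}.

By symmetry, $S$ gives all of $x_i,y_i,z_i$ the value $\tau$. In a witness
for this greatest model we may assume $l(x_1)\le l(x_2)$. By
Lemma~\ref{lem:direction}, $l(y_1)\ge l(x_1)$ and
$l(z_1)>l(x_2)\ge l(x_1)$. So the enlarged condition contains a critical view
with a higher input of value $\tau$, and the argument of (Case i) applies.

(3) Let $V$ be any gate view satisfying $(\tau,k)$, with head $x$ of value
$v$. Constants and negations are covered by Lemmas~\ref{lem:basic}(b)
and~\ref{lem:strict}(a). In the remaining cases, if $v$ is neutral, then $V$
is uniform and is covered by Lemma~\ref{lem:strict}(b) or by (1).

So let $v$ be dominant for the connective $\circ$ of $V$. If some input has
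grade $v$, call $V$ \emph{strict} and let $Y_0$ be the set of these inputs.
Otherwise $v=\tau$ and $\circ=\otimes$, and we let $Y_0\ne\emptyset$ be the
set of inputs of grade $\gc$. Partition the other inputs by truth value into
nonempty sets $Y_1,\dots,Y_s$, where $s\le3$. If $s=0$, then $V$ is uniform
and already covered. Otherwise introduce gates
\[
x_0=\mathop{\circ}Y_0,\qquad z_j=\mathop{\circ}Y_j,\qquad
x_j=x_{j-1}\circ z_j\qquad(1\le j\le s),
\]
where $x_s=x$. Give each $x_j$ the value $v$, and give $z_j$ the common value
of $Y_j$.

If $V$ is strict, place $x_0,\dots,x_{s-1}$ in increasing order just below
$x$, and place the defined $z_j$ above everything. All the resulting views
are provided by Lemma~\ref{lem:strict}(b) and (c).

If $V$ is not strict, place all $x_j$ at the level of $x$. For $k=1$, the
inputs outside $Y_0$ are lower and have value $\sigma$, and we place $z_1$
just below $x$. For $k\ge2$, place the defined $z_j$ above everything, and
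note that for $k=2$ they have value $\sigma$. All the resulting views are
provided by Lemma~\ref{lem:strict}(b), by (1) and by (2).

In both cases an undefined $z_j$ has an undefined definition. Substituting
$\{x_{j-1},z_j\}$ for $j=1,\dots,s$ in turn gives $V$. So three rounds of
composition add all such views $V$.

For a gate program, every $(\tau,k)$-witness is now a witness for the
enlarged condition, which still defines $S$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Lemmas~\ref{lem:upper} and~\ref{lem:complete}, $S$ and $S_{\tau,k}$ agree
on gate programs. Let $P$ be any program. For each atom $B$ introduce a gate
$n_B=\lnot B$. For each clause $c$ introduce a conjunction $x_c$ of its body,
with $n_B$ in place of $\lnot B$. Make each $A\in B_P$ the disjunction of the
$x_c$ for its clauses $c$. This is a gate program, and substituting first the
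$n_B$ and then the $x_c$ gives $P$. Both semantics satisfy (Aux), so
$S(P)=S_{\tau,k}(P)$.

Now suppose that only finite programs, and hence only finite views and
compositions, are considered. All constructions then stay finite, except for
the infinite chain in Lemma~\ref{lem:direction}. That chain served only to
exclude the possibility that higher inputs occur instead of lower ones. If
they do, reverse the preorder of every view in $\C$. On finite programs the
reversed condition defines the same semantics. It has a negation view with a
lower input, and so does every enlargement. Thus Lemma~\ref{lem:direction}
holds for all of these conditions, and the rest of the proof is unchanged.
\end{proof}

We return to countable programs and draw two consequences.

\begin{kor}\label{kor:causal}
The robust semantics defined by causal conditions are exactly $S_0$,
$S_{\F,1}$, $S_{\F,3}$, $S_{\T,1}$ and $S_{\T,3}$. Those among them which do
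not make $p$ true in $p\gets p$ are exactly the semantics defined by
\textup{(F)}, \textup{(WS)} and \textup{(WF)}.
\end{kor}

\begin{proof}
If a causal condition has a critical view with a higher input, then it has a
critical view with an undefined input. So its parameter $k$ is not $2$.
Conversely, $(\tau,k)$ is causal for $k\ne2$, since higher and undefined
literals then have the same grade. Now use Example~\ref{bsp:distinct}.
\end{proof}

The next two properties are the forms of rationality and cumulativity
\cite{KLM90} used for logic programs in \cite{Dix95a}. For $U\subseteq B_P$,
let $P+U$ be $P$ with the atoms of $U$ added as facts.

\begin{kor}\label{kor:klm}
Let $S$ be a robust semantics defined by a level mapping condition. If no
atom of $U$ is false in $S(P)$, then $S(P)\subseteq S(P+U)$. If all atoms of
$U$ are true in $S(P)$, then $S(P)=S(P+U)$.
\end{kor}

\begin{proof}
Let $S=S_{\tau,k}$, and take a derivation of $S(P)$. Make the atoms of $U$
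true at a new bottom level. For the other atoms no grade decreases, so we
obtain a derivation for $P+U$. This proves the first claim. For the second,
concatenate the derivation of $S(P)$ with a derivation of $S(P+U)$. The atoms
undefined in $S(P)$ have the same clauses in both programs. As in step (2) of
the proof of Theorem~\ref{theo:seven}, the result is a derivation for $P$.
\end{proof}

\begin{bsp}
None of the three hypotheses of Theorem~\ref{theo:main} can be dropped.

The condition consisting of all views with a true head defines $S(P)=B_P$.
This semantics satisfies (Aux) but not (Ev).

Next let $M$ be a set of positive integers. Strengthen $(\F,1)$ by requiring,
for a false head, that the number of atoms of grade $\gc$ in each body of
grade $\gc$ belongs to $M$. Steps (1) to (3) of the proof of
Theorem~\ref{theo:seven} still apply, because under concatenation such a body
either keeps its atoms of grade $\gc$ or acquires grade $\F$. So the
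condition defines a semantics satisfying (Ev). In the program with the $n$
clauses $p_i\gets p_1,\dots,p_n$, the atoms are false if $n\in M$ and
undefined otherwise. Without (Aux) there are therefore continuum many
semantics.

Finally, let $S(P)$ be the well-founded model if that is total, and the
Fitting model otherwise. Neither evaluation nor substitution affects
totality, so $S$ is robust. It makes $p$ false in $p\gets p$, but not in
$p\gets p$, $q\gets\lnot q$, so it is none of the seven.
\end{bsp}

\section{Weakly Perfect Model Semantics}\label{sec:wp}

Theorem 6.4 of \cite{HW05} states that (WS) defines the partial weakly
perfect model. We now correct this statement. In the construction of that
model \cite[Definition 6.2]{HW05}, two atoms belong to the same
\emph{component} if they are identical or depend negatively on each other.
Components are ordered by negative dependence, and the \emph{bottom layer}
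consists of the clauses for all minimal components. If this layer is
definite, it is evaluated, the program is reduced, and the process repeats.
If it contains a negative literal, the whole construction stops. In the
original version \cite{PP90}, as recalled in \cite{HW05}, the construction
stops if the layer has no least two-valued model.

\begin{prop}\label{prop:nowp}
No level mapping condition defines the partial weakly perfect model, in
either version. This model need not contain the Fitting model.
\end{prop}

\begin{proof}
Let $P$ and $Q$ have disjoint sets of atoms. A witness for $P\cup Q$
restricts to witnesses for $P$ and $Q$, and any two such witnesses combine.
So every definable semantics satisfies $S(P\cup Q)=S(P)\cup S(Q)$.

Let $P$ consist of $q\gets$, and let $Q$ consist of $p\gets\lnot r$ and
$r\gets\lnot p$. The weakly perfect model of $P$ is $\{q\}$. In $P\cup Q$,
both components $\{q\}$ and $\{p,r\}$ are minimal, so the bottom layer is the
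whole program. It contains negation and has no least two-valued model. The
construction therefore stops at once with the empty interpretation, whereas
the Fitting model is $\{q\}$.
\end{proof}

The proof in \cite{HW05} chooses an atom of least level in a minimal
component, but such a component may consist entirely of undefined atoms,
which have no levels. The remedy is to set such components aside and carry
on with the others.

Put $N_0=\emptyset$, and take unions at limit ordinals. Given $N_\alpha$,
obtain $P_\alpha$ from $P/N_\alpha$ by deleting every clause with nonempty
body whose head is also a fact. Let $Z_\alpha$ be the set of atoms $A$ of
$P_\alpha$ such that neither $A$ nor any atom on which $A$ depends has a
clause with a negative literal. The clauses of $P_\alpha$ with heads in
$Z_\alpha$ form a definite program on $Z_\alpha$. Obtain $N_{\alpha+1}$ from
$N_\alpha$ by making the atoms of its least model true and the other atoms of
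$Z_\alpha$ false. At some countable ordinal $\beta$ we have
$Z_\beta=\emptyset$.

\begin{prop}
The greatest model of $P$ admitting a level mapping with \textup{(WS)} is
$S_{\F,1}(P)=N_\beta$.
\end{prop}

\begin{proof}
Give a true atom of $Z_\alpha$ the level $(\alpha,n)$ if it enters the least
model in the $n$-th iteration, and give a false one the level
$(\alpha,\omega)$. True atoms then satisfy (F). A false atom of $Z_\alpha$ is
not a fact of $P/N_\alpha$. Each of its bodies in $P$ is therefore false in
$N_\alpha$, or consists of literals true in $N_\alpha$ and of atoms of
$Z_\alpha$, at least one of them false. So we have an $(\F,1)$-derivation of
$N_\beta$.

Concatenate it with a derivation of $S_{\F,1}(P)$, and suppose that some
defined atom is undefined in $N_\beta$. Let $D$ be the set of such atoms of
least level. If an atom of $D$ is true, then it is a fact of $P/N_\beta$, and
so it lies in $Z_\beta$. Otherwise all atoms of $D$ are false. By $(\F,1)$,
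their bodies in $P/N_\beta$ consist of atoms of $D$, so
$D\subseteq Z_\beta$. Both cases contradict $Z_\beta=\emptyset$.
\end{proof}

\begin{bsp}
Condition (WS) shows why (Aux) has to stop short of general unfolding.
Consider
\[
p\gets p,x;\qquad x\gets q;\qquad x\gets r;\qquad q\gets;\qquad
r\gets\lnot r.
\]
The construction makes $q$ and $x$ true, and then makes $p$ false. Unfolding
$x$ replaces the first clause by $p\gets p,q$ and $p\gets p,r$, and $p$ then
stays undefined.
\end{bsp}

\section{Related Work}\label{sec:related}

The format studied here, the conditions (F), (WS) and (WF), and the
suggestion to compare semantics through their conditions are due to Hitzler
and Wendt \cite{HW05}. The closest later work is that of Hitzler
\cite{Hit05}. He allows non-strict descent along positive literals for true
atoms, for false atoms, for both, or for neither. Three of these four choices
give (F), (WF) and (CW), and the remaining one has no greatest model, as was
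already observed in \cite{HW05}. Our symmetric treatment of $\T$ and $\F$,
and the argument that ties can have only one value, come from there.
Theorem~\ref{theo:main} replaces these four choices by all local conditions.
Hitzler and Schwarz \cite{HS05} extend level mapping characterizations to
selector generated models, and Knorr and Hitzler \cite{KH06} to disjunctive
well-founded semantics. Both start from given semantics.

Dix \cite{Dix95a,Dix95b} classifies semantics by abstract properties, and
Brass, Dix, Freitag and Zukowski \cite{BDFZ01} describe the Fitting and the
well-founded model by program transformations. Our two laws belong to this
tradition. They do not yield the classification by themselves, as the last
example of Section~\ref{sec:class} shows, and they say nothing about how
loops should be treated. Justification theory \cite{DBS15} obtains semantics
by evaluating whole branches of a justification, where a level mapping
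condition sees one atom at a time. Enlarging a set of local constraints by
what can be simulated with auxiliary variables is a standard technique in
constraint satisfaction \cite{Sch78}, and Lemma~\ref{lem:add} adapts it to
levels.

Two other uses of level mappings lie outside Definition~\ref{def:cond}.
Fages \cite{Fag94} characterizes the set of all stable models, which need not
have a greatest element. Lifschitz, McCain, Przymusinski and St\"ark
\cite{LMPS95} put conditions on undefined atoms as well. We make no claim
about characterizations of these kinds.

\section{Conclusions and Further Work}\label{sec:conc}

For robust semantics of propositional normal programs, local level mapping
conditions with a greatest model leave only two choices: the value of a
positive loop, if it is to have one, and what must be known about the
literals on which the loop depends. All but two of the resulting seven
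semantics have causal conditions. In particular, the well-founded semantics
and its maximally circular counterpart are the two maximal ones.

Three extensions remain open. A condition could be allowed to inspect clauses
up to a fixed distance from an atom, and we do not know whether the list then
stays finite. Conditions could also constrain undefined atoms, or select a
set of models in place of a greatest one, which would bring in the stable
model semantics. Finally, one may ask for a corresponding list for
disjunctive programs, where it could help to choose among the competing
generalizations of the well-founded semantics.

\end{document}
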